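# A Short Convergence Proof for a Conjugate Direction Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Herzog and Wollner proved that their conjugate direction method converges linearly for self-adjoint, positive and surjective operators from a reflexive Banach space into its dual. We give a short proof of this theorem, with the same constants and for all memory sizes at once. It consists of a Gram–Schmidt induction and the Cauchy–Schwarz inequality. Neither a Kantorovich-type lemma nor a comparison with steepest descent is needed. Without surjectivity, the same argument shows that the residuals are square summable whenever the merit function stays bounded below. A separate example shows that the contraction factor, as a function of the condition number alone, cannot be improved for any memory size.

**Keywords:** conjugate direction method; duality mapping; linear convergence; Galerkin orthogonality

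**MSC:** 65J10, 65F10

## 1 Introduction

We are concerned with the iterative solution of

$$Ax=b, \tag{1.1}$$

where $X\neq\{0\}$ is a real reflexive Banach space and $b\in X^*$. Throughout, $A:X\to X^*$ is linear, bounded, self-adjoint and positive. The last two conditions say that

$$(x,y)_A:=\langle Ax,y\rangle$$

is a scalar product on $X$. Its norm $\|\cdot\|_A$ need not be complete. We write

$$\lambda:=\inf_{x\neq0}\frac{\|x\|_A^2}{\|x\|_X^2},\qquad \Lambda:=\sup_{x\neq0}\frac{\|x\|_A^2}{\|x\|_X^2}\in(0,\infty).$$

If $A$ is surjective, then $A^{-1}$ is bounded by the open mapping theorem, and we define $\hat\lambda\in(0,\infty)$ by

$$\hat\lambda^{-1}:=\sup_{r\neq0}\frac{\langle r,A^{-1}r\rangle}{\|r\|_{X^*}^2}.$$

Progress is measured by the merit function $\phi(x):=\frac12\|x\|_A^2-\langle b,x\rangle$. Expanding the square gives

$$\phi(x)-\phi(y)=\tfrac12\|x-y\|_A^2-\langle b-Ay,\,x-y\rangle\qquad\text{for all }x,y\in X. \tag{1.2}$$

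The method of Herzog and Wollner [2017] builds its search directions from the vectors $z=J^{-1}(r)$, where $r\neq0$ is the residual and $J$ is a duality mapping. Whatever the gauge of $J$, these vectors satisfy

$$z\neq0\qquad\text{and}\qquad\langle r,z\rangle=\|r\|_{X^*}\|z\|_X. \tag{1.3}$$

We use no other property of $J$. By reflexivity, (1.3) has a solution $z\in X$, and we admit any of them. In particular, their assumption that $X^*$ is strictly convex can be dropped.

The main theorem of Herzog and Wollner [2017, Theorem 3.6] concerns surjective $A$. It states that each step reduces $\phi(x^k)-\min\phi$ by at least the factor $1-\hat\lambda/\Lambda$, and it gives a corresponding error bound in $X$. We reprove it as Theorem 3.3. The idea is that the new residual vanishes on the vector $z$ at which the old residual attains its norm. Hence the residual changes by at least its own norm, and this forces the step to be long.

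We now compare this with earlier arguments. The original proof expresses the decrease of $\phi$ as a quotient involving the search direction. It bounds the energy of that direction by expanding the Gram–Schmidt sum (their estimate (3.1)) and derives a substitute for the Kantorovich inequality (their Lemma 3.5). Coercivity of $A$ is quoted from the literature. None of these steps occurs below.

The shortest alternative known to us views the method as a flexible conjugate gradient iteration in the sense of Axelsson and Vassilevski [1991] and Notay [2000]. It has four steps:

1. Establish the orthogonality relations.
2. Deduce that the iterate is optimal over a subspace.
3. Compare the iterate with a steepest descent step.
4. Estimate that step by optimizing a quadratic upper bound over the step length.

Steps 1–3 are found in Knyazev and Lashuk [2007, Section 3], following Golub and Ye [1999]. For step 4 in a general norm, see Boyd and Vandenberghe [2004, Section 9.4] and Locatello et al. [2018]. We keep step 1 and replace steps 2–4 by the single line (3.2) and the identity (1.2).

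The ingredients are classical. Lemma 2.2 is the standard orthogonality property of flexible methods; see Knyazev and Lashuk [2007, Lemma 3.2]. The device of bounding a residual by a Galerkin correction and then using Pythagoras' theorem comes from the theory of adaptive methods; see Dörfler [1996] and especially Cohen et al. [2001, Section 4]. In the Euclidean setting, de Klerk et al. [2017] also analyze exact line search through orthogonality relations alone. Our contribution to the proof is the observation that, because of (1.3), the device from adaptivity applies to the present method with one test vector and with no loss in the constants.

Section 2 states the algorithm and its orthogonality property, and Section 3 contains the convergence results. Section 4, on which the proof does not depend, shows that the rate is sharp.

## 2 The Conjugate Direction Method

Fix a memory size $L\in\{0,1,2,\dots\}\cup\{\infty\}$. The directions stored at step $k$ have indices in

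$$W_k:=\{i\in\mathbb N_0:\ k-L\le i<k\}.$$

**Algorithm 2.1.** Given $x^0\in X$, set $r^0:=b-Ax^0$. For $k=0,1,\dots$, as long as $r^k\neq0$:

1. Choose $z^k\neq0$ with $\langle r^k,z^k\rangle=\|r^k\|_{X^*}\|z^k\|_X$.
2. Set $\displaystyle d^k:=z^k-\sum_{i\in W_k}\frac{(z^k,d^i)_A}{\|d^i\|_A^2}\,d^i$.
3. Set $\alpha^k:=\langle r^k,d^k\rangle/\|d^k\|_A^2$.
4. Set $x^{k+1}:=x^k+\alpha^kd^k$ and $r^{k+1}:=r^k-\alpha^kAd^k$.

Step 4 ensures $r^k=b-Ax^k$. If $r^k=0$ occurs, we continue the sequences $x^k$ and $r^k$ as constants. With $z^k=J^{-1}(r^k)$, the case $L=\infty$ is Algorithm 2.1 of Herzog and Wollner [2017], and finite $L$ gives their limited-memory Algorithm 4.1.

**Lemma 2.2.** As long as $r^k\neq0$, step $k$ is well defined and

$$\langle r^{k+1},d^k\rangle=\langle r^{k+1},z^k\rangle=0.$$

**Proof:** We show by induction that the directions $d^i$, $i\in W_k$, are nonzero, pairwise $A$-orthogonal, and annihilated by $r^k$. For $k=0$ there are no such directions.

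Assume the claim for $k$. Then step 2 is a Gram–Schmidt step, so $Ad^k$ annihilates these directions too. Moreover, $d^k\ne0$ because $\langle r^k,d^k\rangle=\langle r^k,z^k\rangle>0$. Thus $r^{k+1}=r^k-\alpha^kAd^k$ is defined and annihilates $d^i$ for $i\in W_k$. It annihilates $d^k$ by the choice of $\alpha^k$. Since $W_{k+1}\subset W_k\cup\{k\}$, the claim holds for $k+1$.

Finally, $z^k$ is a linear combination of the $d^i$, $i\in W_k\cup\{k\}$, so $r^{k+1}$ annihilates it as well. □

## 3 Convergence Analysis

All results of this section hold for every $L$, every $x^0$ and every admissible choice of the $z^k$. They rest on one inequality, which does not require (1.1) to be solvable.

**Lemma 3.1.** For all $k\geq0$,

$$\frac1\Lambda\,\|r^k\|_{X^*}^2\le\|x^{k+1}-x^k\|_A^2=2\big(\phi(x^k)-\phi(x^{k+1})\big). \tag{3.1}$$

**Proof:** We may assume $r^k\neq0$. By Lemma 2.2 and the Cauchy–Schwarz inequality,

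$$\|r^k\|_{X^*}\|z^k\|_X=\langle r^k-r^{k+1},z^k\rangle=(x^{k+1}-x^k,z^k)_A\le\|x^{k+1}-x^k\|_A\,\sqrt\Lambda\,\|z^k\|_X. \tag{3.2}$$

This proves the inequality. The equality is (1.2) with $x=x^k$ and $y=x^{k+1}$, whose last term vanishes because $\langle r^{k+1},d^k\rangle=0$. □

Summing (3.1) recovers Lemma 3.1 and Corollaries 3.2 and 3.4 of Herzog and Wollner [2017].

**Corollary 3.2.**

1. If $\overline\phi:=\inf_k\phi(x^k)>-\infty$, then
$$\frac1\Lambda\sum_{k\geq0}\|r^k\|_{X^*}^2\le\sum_{k\geq0}\|x^{k+1}-x^k\|_A^2=2\big(\phi(x^0)-\overline\phi\big).$$
In particular, $r^k\to0$ in $X^*$, and every weak accumulation point of $(x^k)$ is the unique solution of (1.1).
2. The hypothesis of part 1 holds if $Ay^j\rightharpoonup b$ in $X^*$ for some sequence with $\|y^j\|_A\le c<\infty$. This includes the case $b\in\operatorname{range}(A)$.

**Proof:** The sum of (3.1) over $k$ telescopes. The statement on accumulation points follows since $Ax^k\to b$ and $A$ is weakly continuous and injective. For part 2, every $x\in X$ satisfies

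$$\phi(x)=\lim_{j\to\infty}\tfrac12\big(\|x-y^j\|_A^2-\|y^j\|_A^2\big)\ge-\tfrac12c^2.\qquad\square$$

We come to the main theorem.

**Theorem 3.3** (Herzog and Wollner [2017, Theorem 3.6]). Let $A$ be surjective and $\overline x:=A^{-1}b$. Then $0<\hat\lambda\le\lambda\le\Lambda$, and for all $k\geq0$,

$$\phi(x^{k+1})-\phi(\overline x)\le\Big(1-\frac{\hat\lambda}{\Lambda}\Big)\big(\phi(x^k)-\phi(\overline x)\big), \tag{3.3}$$

$$\|x^k-\overline x\|_X\le\sqrt{\frac\Lambda\lambda}\,\Big(1-\frac{\hat\lambda}\Lambda\Big)^{k/2}\|x^0-\overline x\|_X. \tag{3.4}$$

**Proof:** By (1.2) with $y=\overline x$, the definition of $\hat\lambda$, and (3.1),

$$2\big(\phi(x^k)-\phi(\overline x)\big)=\|x^k-\overline x\|_A^2=\langle r^k,A^{-1}r^k\rangle\le\frac{\|r^k\|_{X^*}^2}{\hat\lambda}\le\frac{2\Lambda}{\hat\lambda}\big(\phi(x^k)-\phi(x^{k+1})\big).$$

Rearranging gives (3.3).

To order the constants, let $x\in X$ and $\|r\|_{X^*}=1$. Then $\langle r,x\rangle=(A^{-1}r,x)_A\le\hat\lambda^{-1/2}\|x\|_A$. The supremum over $r$ yields $\hat\lambda\|x\|_X^2\le\|x\|_A^2$, so $\hat\lambda\le\lambda\le\Lambda$.

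Iterating (3.3), we obtain

$$\lambda\|x^k-\overline x\|_X^2\le\|x^k-\overline x\|_A^2\le\Big(1-\frac{\hat\lambda}\Lambda\Big)^k\|x^0-\overline x\|_A^2\le\Lambda\Big(1-\frac{\hat\lambda}\Lambda\Big)^k\|x^0-\overline x\|_X^2,$$

which is (3.4). □

**Remark 3.4.** In Theorem 3.3 one has in fact $\hat\lambda=\lambda$. Indeed, for $r=Ax\neq0$,

$$\langle r,A^{-1}r\rangle=\frac{\langle r,x\rangle^2}{\|x\|_A^2}\le\frac{\|r\|_{X^*}^2\|x\|_X^2}{\|x\|_A^2}\le\frac{\|r\|_{X^*}^2}{\lambda},$$

so $\hat\lambda\geq\lambda$. Both estimates therefore depend only on the condition number $\Lambda/\lambda$.

## 4 Sharpness of the Rate

Herzog and Wollner [2017, Section 4] leave open whether their theorem can be improved to reflect the observed benefit of storing directions. The following example rules this out for bounds that depend only on $\Lambda/\hat\lambda$ and $L$.

As in Knyazev and Lashuk [2007, Theorem 5.1], we arrange for the vectors $z^k$ to be conjugate already, so that memory is useless. They achieve this by changing the preconditioner at every step, whereas we need a single norm.

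**Proposition 4.1.** Let $\kappa>1$ and $0<\theta<1-1/\kappa$. There are $X$, $A$ and $b$ as in Section 1, with $X^*$ strictly convex, $A$ surjective and $\Lambda/\hat\lambda\le\kappa$, such that the iterates starting from $x^0=0$ satisfy

$$\phi(x^k)-\phi(\overline x)=\theta^k\big(\phi(x^0)-\phi(\overline x)\big)>0\qquad\text{for all }k\geq0.$$

This holds for every $L$ and every admissible choice of the $z^k$.

**Proof:** We work in $\ell^2(\mathbb N_0)$ with scalar product $(\cdot,\cdot)$, norm $|\cdot|$ and unit vectors $e_j$. Put $q:=\sqrt\theta$ and $v^k:=\sum_{j\ge k}q^{j-k}e_j$. Then

$$|v^k|^2=\frac1{1-\theta}\qquad\text{and}\qquad v^k-e_k=q\,v^{k+1}.$$

Choose $\varepsilon>0$ so small that

$$\theta+\frac{\varepsilon}{1-\theta}<1\qquad\text{and}\qquad\mu:=\frac{1+\varepsilon}\kappa<1-\theta. \tag{4.1}$$

Let $P_j$ be the orthogonal projection onto $\{v^j\}^\perp$, and define

$$N_j(r):=\big(r_j^2+\varepsilon|P_jr|^2\big)^{1/2},\qquad N(r):=\max\Big\{\sqrt\mu\,|r|,\ \sup_{j}N_j(r)\Big\}.$$

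Then $N$ is a norm with $\mu|r|^2\le N(r)^2\le(1+\varepsilon)|r|^2$. Let $X$ be $\ell^2$ with the equivalent norm $\|x\|_X:=\sup_{N(r)\le1}(r,x)$. This space is reflexive, and $X^*=(\ell^2,N)$. Let $A$ be the identity. The bounds on $N$ give $\hat\lambda\ge\mu$ and $\Lambda\le1+\varepsilon$, hence $\Lambda/\hat\lambda\le\kappa$.

*Strict convexity.* Write $r=t\,v^j+P_jr$. The $j$-th component shows that $|t|\le|r_j|+|P_jr|$. Consequently, there is $\gamma\in(0,\mu]$, independent of $j$, with $N_j(r)^2\ge\gamma|r|^2$. The function $N^2-\gamma|\cdot|^2$ is then a supremum of nonnegative quadratic forms and is therefore convex. Thus $N^2$ is strictly convex, and so is the space $X^*$.

*Solutions of (1.3) for $r=v^k$.* We have $N_k(v^k)=1$. By (4.1),

$$\mu|v^k|^2<1\qquad\text{and}\qquad\sup_{j\neq k}N_j(v^k)^2\le\theta+\frac\varepsilon{1-\theta}<1.$$

The $N_j$ have a common Lipschitz constant, so $N=N_k$ near $v^k$. Since $P_kv^k=0$, the norm $N$ is differentiable at $v^k$ with gradient $e_k$. If $z$ satisfies (1.3) for $r=v^k$, then the nonnegative function $\|z\|_XN(\cdot)-(\cdot,z)$ vanishes at $v^k$. Its gradient vanishes there too, which gives $z=\|z\|_X\,e_k$.

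*The iterates.* Take $b:=v^0$, so that $r^0=v^0$. Suppose that $r^k=q^kv^k$ and that $d^i$ is a multiple of $e_i$ for all $i<k$. Then $z^k$ is a multiple of $e_k$, and hence $d^k=z^k$ regardless of $L$. It follows that

$$r^{k+1}=r^k-(r^k,e_k)\,e_k=q^k(v^k-e_k)=q^{k+1}v^{k+1}.$$

By induction, $\phi(x^k)-\phi(\overline x)=\frac12|r^k|^2=\frac12\theta^k|v^0|^2$ for all $k$. □

**Remark 4.2.** In Hilbert spaces, the Kantorovich inequality gives the factor $\big(\frac{\kappa-1}{\kappa+1}\big)^2$, which is smaller than $1-1/\kappa$ for $\kappa>1$. By Proposition 4.1, this factor does not carry over to general reflexive spaces. The example is infinite dimensional and its norm is built for the purpose. It does not exclude better rates in particular spaces such as $\ell^p$ or $L^p(\Omega)$.
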